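# A Short Proof of the Comparison Theorem for Cyclic Crew Rostering Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breugem, Dollevoet, and Huisman introduced a formulation of the Cyclic Crew Rostering Problem for each partition of the roster into clusters. Their main theorem bounds from below the gain in LP value when the set of implicitly modeled roster constraints is enlarged. In this paper, we give a short proof of that theorem. We read a fractional solution as a random roster, which removes the clusters from the problem, and then apply Jensen's inequality. The theorem requires that every restriction on the columns be counted as a roster constraint. This includes the ban on repeating a duty within a cluster, if that ban is imposed. A four-cell example shows that the statement is false otherwise.

**2012 ACM Subject Classification** Applied computing → Transportation

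**Keywords and phrases** Crew Rostering, Linear Relaxation, Dantzig-Wolfe Reformulation, Jensen's Inequality

## 1 Introduction

A public transport operator has to arrange its duties into rosters that respect labor rules and that employees find acceptable. In the Cyclic Crew Rostering Problem (CCRP), these requirements take the form of hard and soft roster constraints. A modeler can enforce each of them explicitly, in the master problem, or implicitly, when generating columns. This choice can have a large effect on the LP bound.

Several papers are relevant to this choice. [5] uses an assignment model with side constraints. [3], of which [2] is an earlier version, places that model in a family with one member for each partition of the roster into clusters. Its main result, Theorem 2, states that enlarging the set of implicit constraints raises the LP bound by at least a sum of explicit non-negative terms. The partitions being compared need not be nested. For general integer programs, [4] describes bounds of this kind through the convex hull of a subset of the constraints, and [1] and [7] study how their strength depends on the subset. Finally, [6], [8], and [9] view the variables of an LP-relaxation as probability distributions on small groups of decisions. We borrow this standard viewpoint.

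In this paper, we give a simpler proof of Theorem 2 of [3]. The original argument, the only one known to us, passes to the common refinement of the two partitions and determines its implicit constraints. It then merges columns by an iterative greedy procedure, verifies feasibility for three classes of constraints in turn, and compares costs. We need no third partition and no merging procedure. One application of Jensen's inequality gives feasibility and the non-negativity of the terms, and the terms are exactly the gaps in that inequality. No result from the literature is used beyond this.

Two points in the statement of [3] need care. First, if a column may not repeat a duty, then this ban has to be counted among the roster constraints. Second, the term belonging to a constraint has to be computed in the cluster that contains it, which agrees with the printed formula when the thresholds are non-negative. We show by example that the statement is false if either point is ignored.

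Sections 2 and 3 recall the model and the formulations. Section 4 presents the comparison, whose proofs are in Appendix A. Section 5 treats the two points above, and Section 6 concludes.

## 2 Modeling the Rostering Problem

We use the framework of [3]. Let $T$ be the finite set of cells that need a duty; days off are fixed and are left out. Let $D$ be the finite set of duties, let $D_t\subseteq D$ contain the duties allowed in cell $t$, and put $\Omega=\{(t,d): t\in T,\ d\in D_t\}$. By a *roster* we mean any choice of one duty from $D_t$ for each cell $t$, identified with its incidence vector in $\mathbb{R}^\Omega$. The requirement that each duty be covered once is imposed separately, in Section 3.2.

Let $Q$ be the finite set of roster constraints. Constraint $q$ consists of finitely many inequalities $p\in P_q$, with coefficients $f^p_{td}$ and thresholds $b_p$. Its coefficients vanish outside a non-empty set of cells $T_q$. Its *violation* at $\pi\in\mathbb{R}^\Omega$ is

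$$V_q(\pi)=\max_{p\in P_q}\Big[\sum_{(t,d)\in\Omega} f^p_{td}\,\pi_{td}-b_p\Big]^+, \tag{1}$$

where $[a]^+=\max\{0,a\}$. The violation may be at most $u_q\ge 0$ and costs $c_q\ge0$ per unit. Hard constraints have $u_q=0$. As a maximum of affine functions, $V_q$ is convex.

## 3 The Family of Formulations

We first describe the columns, in Section 3.1, and then the relaxation, in Section 3.2.

### 3.1 Clusterings and Their Roster Sequences

A *clustering* $K$ is a partition of $T$ into clusters. For $k\in K$, let $Q_k=\{q\in Q:T_q\subseteq k\}$. The constraints in the disjoint union $Q_K=\bigcup_{k\in K}Q_k$ are called *implicit*. For $q\in Q_K$, we write $k(q)$ for the cluster containing $T_q$.

A *roster sequence* for $k$ is a choice $s$ of one duty from $D_t$ for each $t\in k$, such that $V_q(s)\le u_q$ for all $q\in Q_k$. Here $s$ is viewed as a vector in $\mathbb{R}^\Omega$ that is zero outside $k$. We denote the set of these sequences by $S_k$. The cost of $s\in S_k$ is $c^k_s=\sum_{q\in Q_k}c_qV_q(s)$.

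Thus every restriction on a sequence comes from a member of $Q$. A ban on repeated duties can be expressed in this way without changing the relaxation (see Section 5.1).

### 3.2 Linear Relaxation

The relaxation has a variable $x^k_s\ge0$ for each $k\in K$ and $s\in S_k$. These variables determine the fractional assignment

$$\pi(x)=\sum_{k\in K}\sum_{s\in S_k}x^k_s\,s.$$

In [3], each $q\notin Q_K$ also has a variable $\delta_q\in[0,u_q]$ of cost $c_q$, which bounds the excess of each of its inequalities. The cheapest choice is $\delta_q=V_q(\pi(x))$. With this choice, the LP-relaxation of model (7)–(12) of [3] becomes

$$\min_{x\ge0}\quad \sum_{k\in K}\sum_{s\in S_k}c^k_sx^k_s+\sum_{q\notin Q_K}c_qV_q(\pi(x)) \tag{2}$$

$$\text{s.t.}\quad \sum_{s\in S_k}x^k_s=1\qquad\forall k\in K \tag{3}$$

$$\sum_{t:\,d\in D_t}\pi(x)_{td}=1\qquad\forall d\in D \tag{4}$$

$$V_q(\pi(x))\le u_q\qquad\forall q\notin Q_K. \tag{5}$$

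Constraints (3) select one sequence per cluster, Constraints (4) cover every duty once, and Constraints (5) enforce the explicit roster constraints. We call this problem $\mathrm{LP}(K)$ and denote its value by $v_K$, with $v_K=\infty$ if it is infeasible.

## 4 Comparison of Clusterings

Think of a fractional solution as a random roster $R$. An implicit constraint is then checked on every outcome of $R$, whereas an explicit constraint is checked only on the average $\mathbb{E}R$. To make this precise, we define for each $I\subseteq Q$ the following problem $\mathrm{P}(I)$, whose variable is the distribution of $R$.

$$\min\quad \sum_{q\in I}c_q\,\mathbb{E}V_q(R)+\sum_{q\notin I}c_qV_q(\mathbb{E}R) \tag{6}$$

$$\text{s.t.}\quad V_q(R)\le u_q\ \text{ with probability one}\qquad\forall q\in I \tag{7}$$

$$\sum_{t:\,d\in D_t}\mathbb{E}R_{td}=1\qquad\forall d\in D \tag{8}$$

$$V_q(\mathbb{E}R)\le u_q\qquad\forall q\notin I. \tag{9}$$

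No clusters appear in this problem. Our first result says that it is nevertheless equivalent to the relaxation. We write $R_k$ for the restriction of $R$ to cluster $k$, extended by zeros.

▶ **Lemma 1.** *For any clustering $K$, setting $x^k_s=\Pr(R_k=s)$ maps the feasible solutions of $\mathrm{P}(Q_K)$ onto those of $\mathrm{LP}(K)$. This map preserves the objective value, and $\pi(x)=\mathbb{E}R$.*

To compare two clusterings, we can therefore use the same random roster for both. This yields Theorem 2 of [3].

▶ **Theorem 2.** *Let $K$ and $L$ be clusterings with $Q_K\supseteq Q_L$, with roster sequences as in Section 3.1. If $\bar x$ is optimal for $\mathrm{LP}(K)$, then*

$$v_K\ \ge\ v_L+\sum_{q\in Q_K\setminus Q_L}c_q\,\phi_q(\bar x),$$

*where*

$$\phi_q(\bar x)=\sum_{s\in S_{k(q)}}\bar x^{k(q)}_sV_q(s)-V_q(\pi(\bar x))\ \ge\ 0. \tag{10}$$

The proof also recovers Lemma 1 of [3], since it turns any feasible solution for $K$ into one for $L$ with the same fractional assignment. Corollary 3 of [3] is immediate from our Lemma 1, because $\mathrm{P}(Q_K)$ depends on $K$ only through $Q_K$.

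▶ **Corollary 3.** *With roster sequences as in Section 3.1, $Q_K=Q_L$ implies $v_K=v_L$.*

## 5 Relation to the Original Statement

In this section we check that Theorem 2 has the strength of the original. Section 5.1 concerns repeated duties, and Section 5.2 concerns the formula for $\phi_q$.

### 5.1 Repeated Duties

The definition of a roster sequence in [3] forbids using a duty twice, but the proof given there merges sequences without checking this ban. There are three ways to read the statement.

**The ban is not imposed on sequences.** Constraints (4) then count every occurrence of a duty, and so exclude repetitions from integer solutions. Theorem 2 applies as it stands.

**The ban is imposed and counted in $Q$.** For each pair of distinct cells $t,t'$ that share an allowed duty, include a hard roster constraint of cost zero on $\{t,t'\}$, consisting of

$$\pi_{td}+\pi_{t'd}\le1\qquad\forall d\in D_t\cap D_{t'}.$$

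When implicit, these constraints remove exactly the sequences that repeat a duty. When explicit, they follow from (4). Hence $\mathrm{LP}(K)$ is exactly the relaxation of [3] with the ban, and Theorem 2 again applies. The added constraints contribute nothing to the sum in the theorem. For them, the hypothesis $Q_K\supseteq Q_L$ says that two cells of one $L$-cluster that share an allowed duty lie in one $K$-cluster. This is automatic if $K$ is coarser than $L$. It is also automatic if every duty belongs to one weekday and no $L$-cluster contains a weekday twice.

**The ban is imposed but not counted in $Q$.** Under this reading the statement is false. Take two rows, $\{1,2\}$ and $\{3,4\}$, and four duties, with $D_1=D_3=\{a,a'\}$ and $D_2=D_4=\{b,b'\}$. Call the pairs $(a,b)$ and $(a',b')$ *matched*, and the pairs $(a,b')$ and $(a',b)$ *mixed*. There are two roster constraints, both with $c_q=u_q=1$:

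$$q_1:\quad \pi_{1a}+\pi_{2b'}\le1+\delta_1,\qquad \pi_{1a'}+\pi_{2b}\le1+\delta_1,$$

$$q_2:\quad \pi_{3a}+\pi_{4b}\le1+\delta_2,\qquad \pi_{3a'}+\pi_{4b'}\le1+\delta_2.$$

So the first row pays 1 if it is mixed, and the second row pays 1 if it is matched. Let $K$ consist of the two rows, and let $L$ have a single cluster. Then $Q_K=Q_L=\{q_1,q_2\}$.

For $K$, give weight $1/2$ to each matched pair in the first row and to each mixed pair in the second. This covers every duty once at no cost, so $v_K=0$. For $L$, a sequence without repetitions has two matched rows or two mixed rows, and costs exactly 1 in either case. Hence $v_L=1>v_K$, contradicting both Theorem 2 and Corollary 3 of [3] under this reading.

### 5.2 Thresholds

Written out, the coefficient printed in [3] is

$$\sum_{k\in K}\sum_{s\in S_k}\bar x^k_s\max_{p\in P_q}\Big[\sum_{(t,d)\in s}f^p_{td}-b_p\Big]^+-\max_{p\in P_q}\Big[\sum_{k\in K}\sum_{s\in S_k}\bar x^k_s\sum_{(t,d)\in s}f^p_{td}-b_p\Big]^+.$$

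It differs from (10) only in that its first sum runs over all clusters. Each cluster other than $k(q)$ contributes $\max_p[-b_p]^+$, so the two expressions are identical when the thresholds are non-negative. This can always be arranged: choose a cell $t\in T_q$, and add one large constant to $b_p$ and to $f^p_{td}$ for all $d\in D_t$. Since $t$ receives a total of one duty, neither the relaxations nor (10) change.

With negative thresholds, the extra contributions must be dropped. For example, take three cells whose only allowed duties are $a$, $b$, and $e$, respectively, and one constraint $-\pi_{1a}-\pi_{2b}\le-2+\delta$ with $c_q=1$. For $K=\{\{1,2\},\{3\}\}$ and $L=\{\{1\},\{2\},\{3\}\}$ we have $v_K=v_L=0$, whereas the printed expression equals 2.

## 6 Conclusion

In this paper, we gave a short proof of the comparison theorem of [3]. Each relaxation in the family is a problem over random rosters, in which the clustering only decides whether a violation is measured before or after averaging. The theorem then reduces to Jensen's inequality. We also showed that a ban on repeated duties, when imposed, has to be counted among the roster constraints.

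## A Proofs

▶ **Lemma 1.** *For any clustering $K$, setting $x^k_s=\Pr(R_k=s)$ maps the feasible solutions of $\mathrm{P}(Q_K)$ onto those of $\mathrm{LP}(K)$. This map preserves the objective value, and $\pi(x)=\mathbb{E}R$.*

**Proof.** For $q\in Q_k$ we have $V_q(R)=V_q(R_k)$. So (7), with $I=Q_K$, says exactly that $R_k\in S_k$ with probability one for every $k$. For such an $R$, the vector $x$ is non-negative and satisfies (3), and linearity of expectation gives

$$\pi(x)=\sum_{k\in K}\mathbb{E}R_k=\mathbb{E}R,\qquad\quad \sum_{k\in K}\sum_{s\in S_k}c^k_sx^k_s=\sum_{q\in Q_K}c_q\,\mathbb{E}V_q(R).$$

These identities turn (2), (4), and (5) into (6), (8), and (9), respectively. Finally, every $x\ge0$ satisfying (3) comes from such an $R$: draw the $R_k\in S_k$ independently, with probabilities $x^k_s$, and let $R=\sum_kR_k$. ◀

▶ **Theorem 2.** *Let $K$ and $L$ be clusterings with $Q_K\supseteq Q_L$, with roster sequences as in Section 3.1. If $\bar x$ is optimal for $\mathrm{LP}(K)$, then $v_K\ge v_L+\sum_{q\in Q_K\setminus Q_L}c_q\phi_q(\bar x)$, where the coefficients $\phi_q(\bar x)$ given by (10) are non-negative.*

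**Proof.** By Lemma 1, $\bar x$ comes from a random roster $R$ that is feasible for $\mathrm{P}(Q_K)$ and has objective value $v_K$. For $q\in Q_K\setminus Q_L$, Jensen's inequality and (7) give

$$V_q(\mathbb{E}R)\ \le\ \mathbb{E}V_q(R)\ \le\ u_q.$$

Hence $R$ is also feasible for $\mathrm{P}(Q_L)$, whose remaining constraints all occur in $\mathrm{P}(Q_K)$. Moreover, (10) reads $\phi_q(\bar x)=\mathbb{E}V_q(R)-V_q(\mathbb{E}R)$, which is therefore non-negative. By (6), the objective value of $R$ in $\mathrm{P}(Q_L)$ is

$$v_K-\sum_{q\in Q_K\setminus Q_L}c_q\,\phi_q(\bar x).$$

By Lemma 1, applied to $L$, this value is at least $v_L$. ◀
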